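# Barrier Crossing by RMSprop-Preconditioned Langevin Monte Carlo: Effective Temperature and Mode Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** RMSprop preconditioning is added to Langevin samplers in the hope that it carries them across energy barriers. We determine whether it does, and what it then samples. We treat the algorithm as it is implemented, with fixed step size $\eta$, tolerance $\epsilon$ and smoothing parameter $\alpha$, and without correction term. For Gaussian mixtures in any dimension with common variance $\sigma^2$ and separation $R\to\infty$, the answer depends on $\theta=\epsilon\sigma^2/(2\eta)$. If $\theta\ge1$, no barrier is lowered. If $\theta<1$, a barrier of height $H$ is crossed at the rate
$$\exp\Big(-\theta H-(4q+o(1))\frac{\log^2R}{\log(1/\alpha)}\Big),$$
where $q$ is the number of coordinates in which the two modes differ. In this regime a mode of weight $w_j$ receives limiting mass proportional to $w_j^\theta$. This happens even when the shape of each mode is reproduced arbitrarily well, and the bias passes to a flow ODE initialized by the chain.

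## 1 Introduction

A sampler for a multimodal density has to move between the modes and give each its correct mass. The Langevin diffusion has the correct masses, but by the Arrhenius law it needs a time of about $e^{H}$ to cross a barrier of height $H$ [2].

Duan, Jiao, Steidl, Wald, Yang and Zhang [3] run Langevin Monte Carlo on a smoothed target and transport the result by a probability flow ODE. They equip their Langevin chains with the RMSprop preconditioner of Li, Chen, Carlson and Carin [10]. Their reasoning is that the gradient is small on a barrier, so the preconditioner enlarges the steps there [3, Section 7]. They report better exploration, note a preference for the coordinate axes, and leave the preconditioned chain unanalyzed. Their three main planar benchmarks have modes of equal weight. This suggests a question: *if the preconditioner speeds up transitions, by how much, and what becomes of unequal weights?*

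Earlier theory mostly concerns small steps or modified algorithms. A position-dependent preconditioner preserves the target when a divergence term is added [11], and [10] argues that this term can be dropped for $\alpha$ near one. The closest work to ours is by Rensmeyer and Niggemann [12], who show in dimension one that a bias survives as the step size vanishes. Adaptive step sizes whose bias is removed by a correction or by reweighting are constructed in [8, 9]. Metrics built from the value of the density can remove barriers without bias [1], but RMSprop sees only the score. Escape by one large jump is classical for heavy-tailed noise [7], and has been studied for Adam under that assumption [13]. Here the injected noise is Gaussian and the algorithm produces the jumps itself. We know of no previous result giving the transition rates or mode weights of the uncorrected chain at a fixed step size.

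In this work, we compute both for well-separated mixtures, throughout the regime in which the preconditioner lowers the barrier. The tolerance $\epsilon$, introduced to avoid division by zero, acts as an inverse temperature. Transitions start at the bottom of a mode: a run of small gradients empties the accumulator, and one large step reaches the barrier.

### 1.1 Contributions

(i) We prove geometric ergodicity of the implemented chain for all parameter values and all Gaussian convolutions of compactly supported laws.

(ii) We locate a threshold at $\theta=1$. Above it the Arrhenius exponent is not reduced. Below it we determine the transition rate to second order. The second term is of order $\log^2R$ and is proportional to the Hamming distance between the modes.

(iii) For $\theta<1$ we prove that the mode weights are raised to the same power $\theta$ that multiplies the barrier. This holds for every finite configuration of centers in every dimension, and the limit does not depend on $\alpha$.

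(iv) We show that the bias can be invisible within each mode, and that an exact probability flow preserves it.

### 1.2 Organization

Section 2 defines the chain. Section 3 treats ergodicity and a single mode. Section 4 contains the estimates for transitions and the main results, and Section 5 applies them to the flow ODE. Section 6 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

We use the class of targets from [3].

**Assumption 1.** The target $p$ is the density of $Y+\sigma\Xi$, where $\sigma>0$, $Y\in\mathbb R^d$ is bounded, and $\Xi\sim\mathcal N(0,I_d)$ is independent of $Y$.

Let $S=\nabla\log p$, $\eta,\epsilon>0$ and $\alpha\in(0,1)$. With all operations taken entrywise, the iteration in [3, Algorithms 4 and 5] with exact score is
$$
v_{\ell+1}=\alpha v_\ell+(1-\alpha)S(x_\ell)^2,\qquad h_{\ell+1}=\frac{\eta}{\sqrt{v_{\ell+1}}+\epsilon},\qquad x_{\ell+1}=x_\ell+h_{\ell+1}S(x_\ell)+\sqrt{2h_{\ell+1}}\,\xi_\ell, \tag{2.1}
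$$
where the $\xi_\ell$ are independent standard Gaussian vectors. We set
$$\theta:=\frac{\epsilon\sigma^2}{2\eta}.$$

The substitution $(x,v,\eta,\epsilon)\mapsto(x/\sigma,\sigma^2v,\eta/\sigma,\epsilon\sigma)$ preserves $\theta$ and reduces (2.1) to the case $\sigma=1$. **We take $\sigma=1$ in the rest of this section, in all lemmas and in the appendices.**

We write one step as $(x,v)\to(x',v')$, with step size vector $h$. Given $(x,v)$, the vectors $v'$ and $h$ are deterministic, and $x'$ has a Gaussian density $g(\cdot\,|\,x,v)$. Put $N(v)=\sum_i\sqrt{v_i}$. Since $h_i\le\eta/\epsilon$ and $h_i|S_i(x)|\le\eta/\sqrt{1-\alpha}$, we have
$$
N(v')\ge c\big(N(v)+|S(x)|\big),\qquad \mathbb P\big(|x'-x|\ge t\mid x,v\big)\le Ce^{-ct^2}. \tag{2.2}
$$
Here and below, $c$ and $C$ are positive constants that may change from line to line.

The potential $U(x)=-\log\mathbb E\,e^{-|x-Y|^2/2}$ is nonnegative. It satisfies $S(x)=-\nabla U(x)=\mathbb E[Y\,|\,Y+\Xi=x]-x$ and $\nabla^2U=I_d-\operatorname{Cov}(Y\,|\,Y+\Xi=x)\preceq I_d$. Hence
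$$
U(y)\le Q_x(y):=U(x)-\langle S(x),y-x\rangle+\tfrac12|y-x|^2. \tag{2.3}
$$

We need Harris' theorem in the form given in [6].

**Theorem 2.1.** Let $P$ be a Markov kernel and $W\ge1$ a function with $PW\le W/2+b$. Suppose that $P(z,\cdot)\ge c\mu$ for a probability measure $\mu$ and all $z$ with $W(z)\le5b$. Then $P$ has a unique invariant law $\pi$, and $\|P^\ell(z,\cdot)-\pi\|_{\rm TV}\le CW(z)e^{-c\ell}$.

## 3 The Preconditioned Chain

For $\lambda\in(0,1)$ with $\lambda\le\theta$, define
$$W(x,v)=\exp\big(\lambda U(x)+\kappa N(v)\big),\qquad \kappa=\frac{\lambda(1-\lambda)\eta\sqrt\alpha}{2(1-\alpha)}.$$

**Proposition 3.1 (Ergodicity).** Under Assumption 1, the chain (2.1) has a unique invariant law $\pi$. For $\lambda<\min\{1,\theta\}$, the function $W$ is $\pi$-integrable, and the law of $(x_\ell,v_\ell)$ is within $CW(x_0,v_0)e^{-c\ell}$ of $\pi$ in total variation. These constants depend on the target.

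Let $\nu$ be the invariant law for the target $\mathcal N(0,\sigma^2I_d)$. By uniqueness, $\nu$ is a product over the coordinates and is invariant under $x\mapsto-x$. For small $\eta$ and $\alpha$ near one it is accurate, however small $\epsilon$ is.

**Proposition 3.2 (Accuracy on one mode).** Let $d=1$, and fix $\epsilon>0$ and $\eta<\sigma$. As $\alpha\to1$, the laws $\nu$ are tight. Under every limit point, $x$ is a mixture of centered Gaussians with variances between $\sigma^2$ and $\sigma^2/(1-\eta/(2\sigma))$.

Both propositions are proved in Appendix B.

## 4 Transitions between Modes

Fix distinct points $m_1,\dots,m_J\in\mathbb R^d$ and positive weights $w_j$ with sum one. We consider
$$p_R=\sum_{j=1}^Jw_j\,\mathcal N(Rm_j,\sigma^2I_d),\qquad R\to\infty, \tag{4.1}$$
with all other parameters fixed. From now on, constants do not depend on $R$.

Let $\Omega_j$ be the cell on which the $j$-th summand of (4.1) is largest, with ties broken arbitrarily. Let $a_j$ be the stationary probability that $x\in\Omega_j$. For a nonempty proper subset $A\subset\{1,\dots,J\}$, put $\Omega_A=\bigcup_{j\in A}\Omega_j$ and define the stationary **transition rate**
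$$\Phi(A)=\mathbb P_\pi\big(x\in\Omega_A,\ x'\notin\Omega_A\big).$$

Let $\Delta_A=\min_{j\in A,\,k\notin A}|m_j-m_k|$, and let $\mathcal P_A$ be the set of pairs $(j,k)$ attaining this minimum. Set
$$H_A=\frac{R^2\Delta_A^2}{8\sigma^2},\qquad q_A=\min_{(j,k)\in\mathcal P_A}\#\{i:m_{j,i}\ne m_{k,i}\}.$$
Up to $O(1)$, $H_A$ is the height of the barrier of $-\log p_R$ around $\Omega_A$.

The next three lemmas are proved in Appendix C.

### 4.1 Domination by a tempered target

**Lemma 4.1 (Density bound).** Let $\lambda\in(0,1)$ with $\lambda\le\theta$, and let $R$ be large. Then, for all Borel sets $B$,
$$\mathbb E\big[W(x_\ell,v_\ell)\mathbf 1_B(x_\ell)\big]\le C\operatorname{vol}(B).$$
This holds in stationarity, and for all $\ell\ge1$ if $(x_0,v_0)=(Rm_j,0)$. It includes the case $J=1$, and hence applies to $\nu$.

For $\theta<1$ we may take $\lambda=\theta$, so the stationary density of $x$ is at most $Cp_R^{\theta}$. Reaching this endpoint is essential, since any fixed $\lambda<\theta$ would lose a factor $e^{cR^2}$.

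### 4.2 The tail of one mode

For a unit vector $n$, let $T_n(\rho)=\nu(\langle x,n\rangle>\rho)$.

**Lemma 4.2 (Tail asymptotics).** Let $\theta<1$, and let $n$ have $q$ nonzero entries. For fixed $s\in\mathbb R$ and $\rho\to\infty$,
$$
\log T_n(\rho)=-\frac{\theta\rho^2}2-\frac{(4q+o(1))\log^2\rho}{\log(1/\alpha)},\qquad \frac{T_n(\rho+s/\rho)}{T_n(\rho)}\to e^{-\theta s}.
$$

### 4.3 The flux across a barrier

For $(j,k)\in\mathcal P_A$, put $T_{jk}=T_n(R\Delta_A/2)$ with $n=(m_k-m_j)/\Delta_A$. The symmetry of $\nu$ gives $T_{jk}=T_{kj}$.

**Lemma 4.3 (Flux formula).** If $\theta<1$, then
$$\Phi(A)=\sum_{(j,k)\in\mathcal P_A}\Big(a_j\Big(\frac{w_k}{w_j}\Big)^{\theta/2}+o(1)\Big)T_{jk}.$$
The same formula holds if we count only steps that start within distance $\log^6R$ of a center.

### 4.4 Main results

**Theorem 4.4 (Tempered weights).** Let the target be (4.1) and let $\theta<1$. Then, for every $\alpha\in(0,1)$,
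$$\lim_{R\to\infty}a_j=\frac{w_j^\theta}{\sum_kw_k^\theta},\qquad 1\le j\le J.$$
Moreover, the stationary law of $x-Rm_j$ given $x\in\Omega_j$ converges in total variation to the $x$-marginal of $\nu$.

*Proof.* Put $u_j=a_j/w_j^\theta$. Stationarity gives $\Phi(A)=\Phi(A^c)$, so Lemma 4.3 yields
$$\sum_{(j,k)\in\mathcal P_A}\big(u_j-u_k+o(1)\big)(w_jw_k)^{\theta/2}\,T_{jk}=0 \tag{4.2}$$
for every nonempty proper $A$. Take a subsequence along which all $u_j$ converge, and let $A$ consist of the indices with the largest limit. If $A$ were proper, every term of (4.2) would eventually be positive. Hence all limits agree, and $\sum_ja_j=1$ identifies them. The last assertion follows from the coupling in Step 1 of Appendix C.3. ∎

**Theorem 4.5 (Transition rates).** Let the target be (4.1), and let $A$ be nonempty and proper.

(i) If $\theta<1$, then
$$-\log\Phi(A)=\theta H_A+\big(4q_A+o(1)\big)\frac{\log^2R}{\log(1/\alpha)}.$$
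Given that a stationary step leaves $\Omega_A$, it starts within distance $O(\log^6R)$ of a center with probability tending to one.

(ii) If $\theta\ge1$, then $\Phi(A)\le e^{-(1-o(1))H_A}$. Moreover, for $j\in A$, the chain started at $(Rm_j,0)$ leaves $\Omega_A$ within $L$ steps with probability at most $Le^{-(1-o(1))H_A}$, uniformly in $L$.

*Proof.* By Theorem 4.4, the $a_j$ are bounded away from zero when $\theta<1$. Part (i) therefore follows from Lemmas 4.2 and 4.3. Part (ii) is proved in Appendix C.4. ∎

Thus, whenever the preconditioner reduces the Arrhenius exponent, the limiting weights are correct only if the true weights are all equal.

**Remark 4.6 (The bias is invisible locally).** A large constant step also heats Langevin Monte Carlo, but that shows in the variance of each mode. Here the two effects separate. Given any $\theta\in(0,1)$, choose $\eta$ small, set $\epsilon=2\theta\eta/\sigma^2$, and take $\alpha$ close to one. By Proposition 3.2 and Theorem 4.4, for large $R$ every mode is as close to its true shape as desired in the weak topology. The weights are nevertheless close to the normalized $w_j^\theta$.

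## 5 Consequences for the Flow ODE

The sampler of [3] uses the interpolant $X_t=tX_1+(1-t)X_0$ with $X_0\sim\mathcal N(0,I_d)$. For the target (4.1),
$$p_{X_t}=\sum_jw_j\,\mathcal N(tRm_j,\zeta_t^2I_d),\qquad \zeta_t^2=\sigma^2t^2+(1-t)^2.$$
It runs (2.1) with step size $\tau$ on $p_{X_{T_0}}$ and then follows the velocity field
$$u(t,x)=\frac{\dot\zeta_t}{\zeta_t}\,x+\frac{1-t}{\zeta_t^2}\,\mathbb E[Y\mid X_t=x].$$

**Corollary 5.1.** Fix $T_0\in(0,1)$ and suppose that $\theta_0=\epsilon\zeta_{T_0}^2/(2\tau)<1$. Run the preconditioned initialization to stationarity with the exact score, and solve the flow ODE exactly up to $t=1$. As $R\to\infty$, the output lies in $\Omega_j$ with probability tending to $w_j^{\theta_0}/\sum_kw_k^{\theta_0}$.

*Proof.* Apply Theorem 4.4 to $p_{X_{T_0}}$. The initial law has the stated limiting weights and is tight around the centers $T_0Rm_j$. Let $y_t=x_t-tRm_j$ along a trajectory. While $|y_t|\le cR$, we have $\mathbb E[Y\,|\,X_t=x_t]=Rm_j+O(e^{-cR^2})$. Since $t\zeta_t\dot\zeta_t+1-t=\zeta_t^2$, it follows that $\dot y_t=(\dot\zeta_t/\zeta_t)y_t+O(e^{-cR^2})$. Hence $y_1$ is bounded whenever $y_{T_0}$ is, and the trajectory ends in $\Omega_j$ for large $R$. ∎

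For the values $\sigma=0.5$, $T_0=0.2$, $\tau=0.1$ and $\epsilon=10^{-3}$ used in [3], we get $\theta_0=0.00325$. Weights $(0.9,0.1)$ then become approximately $(0.502,0.498)$ in the limit.

**Remark 5.2 (Scope of the asymptotics).** The results let $R\to\infty$ at fixed $\alpha$. For $\alpha=0.999$, as in [3], the coefficient $4/\log(1/\alpha)$ is about $4000$. The expansion then predicts a gain only for barriers far higher than those in the benchmarks, so it does not account for the gains reported there.

The start $v_0=0$ is a separate effect. Let $\theta<1$, let $(j,k)\in\mathcal P_A$ differ in $q$ coordinates, and draw $x_0\sim\mathcal N(Rm_j,\sigma^2I_d)$. With probability of order $R^{-2q}$, these coordinates lie within $R^{-2}$ of the center and the others within $O(1)$. By (C.4), the first step then passes the hyperplane between the two modes with overall probability at least $cR^{-2q-1}e^{-\theta H_A}$. This exceeds the stationary rate by more than any power of $R$.

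## 6 Conclusions

On well-separated Gaussian mixtures, RMSprop-preconditioned Langevin Monte Carlo reduces the Arrhenius exponent exactly when $\epsilon\sigma^2<2\eta$. It then moves between modes at the inverse temperature $\theta=\epsilon\sigma^2/(2\eta)$, which governs both the rates and the weights. Among barriers of equal height, those along coordinate axes are crossed superpolynomially more often. Benchmarks with equal weights cannot detect the resulting bias.

For $\theta\ge1$ we have proved only an upper bound on the rate, and have not identified the weights. Unequal covariances, noisy scores, and the joint limit $\alpha\to1$, $R\to\infty$ also remain open.

## A Auxiliary Results

**Lemma A.1 (One step).** Let $\lambda\in(0,1)$ with $\lambda\le\theta$. For all $x,v,y$,
$$e^{\lambda Q_x(y)+\kappa N(v')}g(y\,|\,x,v)\le C\,W(x,v)\,e^{-cN(v')}.$$
If $\lambda<\theta$, the integral of the left side over $y$ obeys the same bound. The constants do not depend on the target.

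*Proof.* After division by $e^{\lambda U(x)}$, both sides factor over the coordinates. Consider one coordinate, with score $s$ and increment $z$. We must bound $(4\pi h)^{-1/2}e^{f(z)}$, where
$$f(z)=\lambda\Big(\frac{z^2}2-sz\Big)-\frac{(z-hs)^2}{4h}.$$
We have $1-2\lambda h\ge1-2\theta h=\sqrt{v'}/(\sqrt{v'}+\epsilon)$. If $1-2\lambda h=0$, then $v'=s=0$ and $f\equiv0$. Otherwise
$$\max f=\frac{\lambda hs^2}{1-2\lambda h}\Big(\frac h2-(1-\lambda)\Big).$$
For $h<1-\lambda$, this is at most $-\frac12\lambda(1-\lambda)hs^2$. For $h\ge1-\lambda$, we have $\sqrt{v'}\le\eta/(1-\lambda)$, so $hs^2\le hs^2/(1-2\lambda h)\le\eta\sqrt{v'}/(1-\alpha)\le C$. In all cases,
$$\max f\le C-\tfrac12\lambda(1-\lambda)hs^2.$$

As in the analysis of AdaGrad [4], we use $(1-\alpha)s^2=v'-\alpha v\ge\sqrt{v'}\,(\sqrt{v'}-\sqrt{\alpha v})$. This gives
$$hs^2\ge\frac{\eta}{1-\alpha}\big(\sqrt{v'}-\sqrt{\alpha v}-\epsilon\big).$$
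Therefore
$$\max f+\kappa\sqrt{v'}\le C+\kappa\sqrt v-\kappa(\alpha^{-1/2}-1)\sqrt{v'}.$$
Half of the last term absorbs the factor $(4\pi h)^{-1/2}\le C(1+\sqrt{v'})^{1/2}$. If $\lambda<\theta$, the integral over $z$ equals $(1-2\lambda h)^{-1/2}e^{\max f}$, and $1-2\lambda h\ge1-\lambda/\theta$. ∎

The next estimate adapts the small-deviation calculation for geometrically weighted sums of independent variables; see [5].

**Lemma A.2 (Emptying the accumulator).** Let $d=1$. As $\delta\to0$,
$$\log\nu\big(\sqrt v\le\delta\big)=-(1+o(1))\frac{\log^2(1/\delta)}{\log(1/\alpha)}.$$

*Proof.* Put $L=\log(1/\delta)$ and $\beta=\log(1/\alpha)$. For the stationary chain,
$$v_0=\alpha^Mv_{-M}+(1-\alpha)\sum_{i=1}^M\alpha^{i-1}x_{-i}^2.$$

For the upper bound take $M=\lfloor2L/\beta\rfloor$. If $v_0\le\delta^2$, then $v_{-i}\le1$ and $|x_{-i}|\le C\delta\alpha^{-i/2}$ for $1\le i\le M$. The variable $v_{-i}$ is determined by the states before time $-i$. When it is at most one, the conditional density of $x_{-i}$ is at most $C$. So the probability is at most
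$$\prod_{i=1}^MC\delta\alpha^{-i/2}=\exp\big(-L^2/\beta+O(L)\big).$$

For the lower bound, fix a compact set of $\nu$-measure at least $1/2$, and require the state at time $-M-1$ to lie in it. Then $v_{-M}\le C$, and we can choose $M=2L/\beta+O(1)$ with $\alpha^Mv_{-M}\le\delta^2/2$. Require also that
$$|x_{-i}|\le\delta\alpha^{-(i-1)/2}/\sqrt{2M},\qquad 1\le i\le M.$$
Then $v_0\le\delta^2$. Along such a path all states are bounded uniformly in $\delta$, so the conditional densities on these intervals are at least $c$. The probability is thus at least $\exp(-L^2/\beta-O(L\log L))$. ∎

For the mixture (4.1), write
$$U_j(x)=\tfrac12|x-Rm_j|^2-\log w_j,\qquad r_j(x)=e^{U(x)-U_j(x)}.$$
Then $\sum_jr_j=1$ and $S(x)=\sum_jr_j(x)(Rm_j-x)$. Expanding the squares gives
$$
Q_x(y)=\sum_jr_j(x)\Big(\tfrac12|y-Rm_j|^2+\log\frac{r_j(x)}{w_j}\Big)\ge\tfrac12\sum_jr_j(x)|y-Rm_j|^2. \tag{A.1}
$$

Fix $A$ and put
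$$H=H_A,\qquad H_0=H-\log J,\qquad \rho=R\Delta_A/2=\sqrt{2H},\qquad K=\log^3R.$$
Let $z_{jk}=R(m_j+m_k)/2$. For a given pair $(j,k)\in\mathcal P_A$, we use
$$n=\frac{m_k-m_j}{\Delta_A},\qquad t(y)=\langle y-z_{jk},n\rangle,\qquad t_*=\frac{\log(w_j/w_k)}{2\rho}.$$
With this notation, $U_j(y)-U_k(y)=2\rho\,(t(y)-t_*)$.

**Lemma A.3 (Geometry).** The following hold for large $R$.

(i) If $x\in\Omega_A$ and $x'\notin\Omega_A$, the segment $[x,x']$ contains a point $z$ with
$$H_0\le Q_x(z)\le\max\{U(x),Q_x(x')\}.$$
If this maximum is at most $H+K$, then $|z-z_{jk}|\le K$ and $t(z)=t_*$ for some $(j,k)\in\mathcal P_A$.

(ii) Let $(j,k)\in\mathcal P_A$. Within distance $cR$ of the segment $[Rm_j,Rm_k]$, only the cells $\Omega_j$ and $\Omega_k$ occur, and
$$S(y)=z_{jk}-y+\rho\tanh\big(\rho(t(y)-t_*)\big)\,n+O(e^{-cR^2}). \tag{A.2}$$

(iii) Let $(j,k)\in\mathcal P_A$. If $|S(x)|=O(K)$, $|y-z_{jk}|\le K^2$ and $Q_x(y)\le H+K$, then $x$ is within $O(K)$ of $Rm_j$, $Rm_k$ or $z_{jk}$.

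*Proof.* (i) By continuity, the segment contains a point $z$ with $U_j(z)=U_k(z)=\min_iU_i(z)$ for some $j\in A$ and $k\notin A$. Then
$$U(z)+\log J\ge\tfrac12\big(U_j(z)+U_k(z)\big)\ge\tfrac18R^2|m_j-m_k|^2+\tfrac12|z-z_{jk}|^2. \tag{A.3}$$
Both claims follow from (2.3) and the convexity of $Q_x$.

(ii) Any third point $m_i$ is at distance at least $\Delta_A$ from one of $m_j,m_k$, and at positive distance from the other. Hence
$$\Big|m_i-\frac{m_j+m_k}2\Big|^2=\frac{|m_i-m_j|^2+|m_i-m_k|^2}2-\frac{\Delta_A^2}4>\frac{\Delta_A^2}4. \tag{A.4}$$
So both endpoints of $[Rm_j,z_{jk}]$ are strictly closer to $Rm_j$ than to $Rm_i$, and by convexity so is the whole half-segment. The same applies to the other half. Thus $r_i\le e^{-cR^2}$ in the stated neighborhood. Computing the score from the two remaining components gives (A.2).

(iii) By (A.1) and (A.4), $r_i(x)=o(1)$ for $i\ne j,k$. So $x=\sum_ir_i(x)Rm_i-S(x)$ is within $o(R)$ of the segment, and (A.2) applies at $x$. It shows that the part of $x-z_{jk}$ orthogonal to $n$ is $O(K)$. If $|t(x)|\le1$, we are done. Otherwise the hyperbolic tangent is $\pm1+O(e^{-\rho})$, and (A.2) gives $t(x)=\pm\rho+O(K)$. ∎

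## B Proofs of Section 3

### B.1 Proof of Proposition 3.1

Let $P$ be the transition kernel. By Lemma A.1, (2.2) and (2.3),
$$PW\le CWe^{-c(N(v)+|S(x)|)}.$$
Since $x+S(x)$ is bounded, $PW\le W/2+b$ for some $b$. Hence $P^MW\le W/2+2b$ for all $M\ge1$. The set $\{W\le10b\}$ is compact, and we prove a minorization on it. All lower bounds below are uniform over starting points in this set.

There is a ball around a maximizer of $p$ on which $|S|\le1$. For fixed $M$, the points $x_1,\dots,x_{M-2}$ all lie in this ball with probability at least $c$. For $M$ large, this forces every entry of $v_{M-1}$ to be at most $2$. The conditional density of $x_{M-1}$ is then bounded below on any fixed ball.

The map $S$ is Lipschitz. Since $x+S(x)$ is bounded, $S$ is onto by Brouwer's theorem, and bounded sets have bounded preimages. Therefore $\operatorname{vol}(S^{-1}E)\ge c\operatorname{vol}(E)$ for Borel sets $E$. It follows that the conditional law of $\sqrt{1-\alpha}\,S(x_{M-1})$ dominates a multiple of Lebesgue measure on $[1,2]^d$. Consequently, the law of $v_M$ dominates a multiple of Lebesgue measure on $[3,4]^d$.

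On this event $x_{M-1}$ is bounded, so $x_M$ has conditional density at least $c$ on the unit ball. Thus Theorem 2.1 applies to $P^M$. Its unique invariant law $\pi$ satisfies $\pi P=\pi$, since $\pi P$ is also $P^M$-invariant. The rate passes to $P$ because $P$ contracts total variation. The drift inequality gives $\int W\,d\pi\le2b$. ∎

### B.2 Proof of Proposition 3.2

We work in stationarity, with $\eta<1$ and $\alpha\ge1/2$. All moments are finite by Proposition 3.1. The constants in this proof do not depend on $\alpha$.

Let $\varphi$ be bounded and nonincreasing, with primitive $\psi$. Concavity gives $\psi(v')-\psi(v)\ge(1-\alpha)\varphi(v')(x^2-v)$. Hence
$$\mathbb E[\varphi(v')x^2]\le\mathbb E[\varphi(v')v]. \tag{B.1}$$
In particular, $\mathbb E[x^2;\,v'\le1]\le2$. Stationarity of $x^2$ gives $\mathbb E[(2h-h^2)x^2]=2\,\mathbb Eh$. Since $h$ is bounded, and $h<1$ when $v'>1$, we obtain $\mathbb E[hx^2]\le C$.

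Next,
$$\sqrt{v'+1}-\sqrt{\alpha v+1}\le C(1-\alpha)hx^2,\qquad \sqrt{v+1}-\sqrt{\alpha v+1}\ge\frac{(1-\alpha)v}{2\sqrt{v+1}}.$$
The two left sides have equal expectations, so $\mathbb E\sqrt v\le C$. Together with $\mathbb E[hx^2]\le C$, this proves tightness.

As $\alpha\to1$, $v'-v\to0$ in probability. Every limit law is therefore invariant for the chain with $v$ frozen. Given $v$, it is invariant for $x\mapsto(1-h)x+\sqrt{2h}\,\xi$. This forces $h<2$ and $x\,|\,v\sim\mathcal N(0,(1-h/2)^{-1})$.

Finally, apply (B.1) with $\varphi(v)=(1-v)_+$. By Fatou's lemma, the limit law satisfies
$$\mathbb E(1-v)_+\le\mathbb E[(1-v)_+x^2]\le\mathbb E[(1-v)_+v].$$
Thus $v\ge1$ almost surely, and so $h\le\eta$. ∎

## C Proofs of Section 4

### C.1 Proof of Lemma 4.1

Let $\operatorname{dist}(x)=\min_j|x-Rm_j|$, so that $\frac12\operatorname{dist}^2\le U\le\frac12\operatorname{dist}^2+C$. We first show that, for any $c>0$,
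$$\lim_{b\to\infty}\ \limsup_{R\to\infty}\int_{\{\operatorname{dist}>b\}}e^{-c|S(x)|}\,dx=0. \tag{C.1}$$

Partition $\mathbb R^d$ according to the set $I=\{i:U_i(x)\le\min_jU_j(x)+2\log R\}$. Let $E_I$ be the span of the differences $m_i-m_j$ with $i,j\in I$. On the piece belonging to $I$, the projection of $x$ onto $E_I$ lies in a set of diameter $O(\log R/R)$.

For $j\notin I$ we have $r_j\le R^{-2}$. So, for $i\in I$, the projections of $S(x)$ and $Rm_i-x$ onto $E_I^\perp$ differ by $O(1/R)$. Pieces with $|I|\ge2$ therefore contribute $O(\log R/R)$ to the integral. Pieces with $|I|=1$ contribute at most $C\int_{|y|>b}e^{-c|y|}dy$. This proves (C.1).

Start the chain at $(Rm_j,0)$, and let $B_\ell$ be the best constant in the asserted inequality at time $\ell$. Lemma A.1, (2.2) and (2.3) give $B_1\le C$ and
$$B_{\ell+1}\le C\,\mathbb E\big[W(x_\ell,v_\ell)\,e^{-c(N(v_\ell)+|S(x_\ell)|)}\big].$$
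On $\{\operatorname{dist}\le b,\ N\le b\}$, the function $W$ is bounded by a constant $C_b$. On the complement we use the definition of $B_\ell$. This yields
$$B_{\ell+1}\le CC_b+CB_\ell\Big(\int_{\{\operatorname{dist}>b\}}e^{-c|S|}\,dx+b^de^{-cb}\Big).$$
By (C.1), we can fix $b$ such that the coefficient of $B_\ell$ is at most $1/2$ for all large $R$. Then $\sup_\ell B_\ell\le C$. The stationary statement follows from Proposition 3.1 by truncating $W$ and letting $\ell\to\infty$. ∎

We record two consequences, valid in both settings of the lemma for $0\le b,u\le R^3$:
$$
\begin{aligned}
\mathbb P\big(U(x)\ge u,\ N(v)\ge b\big)&\le C(1+u)^{d/2}e^{-\lambda u-\kappa b},\\
\mathbb P\big(U(x)<u\le Q_x(x'),\ N(v')\ge b\big)&\le R^Ce^{-\lambda u-cb}.
\end{aligned} \tag{C.2}
$$
The first follows by integrating $e^{-\lambda U}$ over $\{U\ge u\}$. For the second, Lemma A.1 bounds the transition density on the event by $CW(x,v)e^{-\lambda u-cb}$. We integrate this over $|x'-x|\le R^2$ and apply Lemma 4.1 with $B=\{U<u\}$. Longer steps have probability at most $Ce^{-cR^4}$ by (2.2).

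### C.2 Proof of Lemma 4.2

Let $K\sim\log^3\rho$, and consider one stationary step for the standard Gaussian target. Given $(x,v)$, the variable $\langle x',n\rangle$ is Gaussian with mean $\mu$ and variance $(1-D)/\theta$, where
$$\mu=\sum_in_i(1-h_i)x_i,\qquad D=\sum_in_i^2\frac{\sqrt{v_i'}}{\sqrt{v_i'}+\epsilon}.$$
By Lemma A.2 and the independence of the coordinates,
$$\log\mathbb P(D\le\delta)=-(q+o(1))\frac{\log^2(1/\delta)}{\log(1/\alpha)}\qquad(\delta\to0). \tag{C.3}$$

Since $|x_i|\le C\sqrt{v_i'}$, the condition $D=O(\rho^{-2})$ implies $\mu=O(\rho^{-2})$. In that case
$$\mathbb P\big(\langle x',n\rangle>\rho\mid x,v\big)\ge c\rho^{-1}e^{-\theta\rho^2/2}. \tag{C.4}$$
Together with (C.3) at $\delta=\rho^{-2}$, this gives the lower bound on $T_n(\rho)$.

By Lemma 4.1 with $J=1$ and $\lambda=\theta$, the event $\{N(v')>K/2\}$ contributes at most $Ce^{-\theta\rho^2/2-\kappa K/2}$ to $T_n(\rho)$. This is $o(T_n(\rho))$ by the lower bound.

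On $\{N(v')\le2K\}$ we have $|\mu|\le CKD$. For large $\rho$, it follows that $(\rho-\mu)^2/(1-D)\ge\rho^2(1+D/2)$. Hence, on this event,
$$\mathbb P\big(\langle x',n\rangle>\rho\mid x,v\big)\le\exp\Big(-\frac{\theta\rho^2}2-\frac{\theta\rho^2D}4\Big). \tag{C.5}$$
So the event $\{D>K\rho^{-2}\}$ also contributes $o(T_n(\rho))$. The upper bound now follows from (C.5) and (C.3) at $\delta=K\rho^{-2}$.

The same two events can be discarded at the level $\rho+s/\rho$. On the remaining event, $\mu=o(1)$ and the variance is $(1+o(1))/\theta$, uniformly. By the asymptotics of the Gaussian tail, the ratio of the conditional probabilities at the two levels tends to $e^{-\theta s}$, uniformly. ∎

### C.3 Proof of Lemma 4.3

We work in stationarity with $\lambda=\theta$. Call a quantity *negligible* if it is at most $R^Ce^{-\theta H-cK}$. By Lemma 4.2, negligible quantities are $o(T_{jk})$ for every $(j,k)\in\mathcal P_A$. Define the events and sets
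$$\mathcal L_j=\big\{|x-Rm_j|\le K^2,\ N(v')\le K\big\},\qquad Z_{jk}=\big\{y:|y-z_{jk}|\le K^2,\ |S(y)|\le K^2\big\}.$$
By (C.2) and (2.2), the following hold outside an event of negligible probability:

- **(a)** $\max\{U(x),Q_x(x')\}\le H+K$.
- **(b)** If $U(x)\ge H_0$, then $N(v)\le K$ and $|x'-x|\le K$.
- **(c)** If $U(x)<H_0\le Q_x(x')$, then $N(v')\le K$.

*Step 1. Jumps from a center.* We claim that, for fixed $s$ and a fixed unit vector $n$,
$$\mathbb P\big(\mathcal L_j,\ \langle x'-Rm_j,n\rangle>\rho+s/\rho\big)=\big(a_je^{-\theta s}+o(1)\big)T_n(\rho). \tag{C.6}$$

Let $(x,v)$ be the state at time $0$, and let $M=\lceil K^2\rceil$. By (C.2) and (2.2), with probability $1-O(e^{-cK})$ all states at times $-M,\dots,0$ satisfy $U\le K$ and $N\le K$, and all steps between them have length at most $K$. The path then stays near one center $Rm_i$, where $S(y)=Rm_i-y+O(e^{-cR^2})$.

Start a chain $(\tilde x,\tilde v)$ from the same state at time $-M$, with target $\mathcal N(Rm_i,I_d)$, where $x_{-M}\in\Omega_i$. While the positions agree and the path satisfies the above bounds, the accumulators differ by $O(e^{-cR^2})$. Since $\epsilon>0$, so do the step sizes, which are at least $c/K$. The two Gaussian transition laws are then $O(e^{-cR^2})$-close in total variation. Successive maximal couplings give
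$$\tilde x_0=x_0,\qquad |\tilde v_0-v_0|=O(e^{-cR^2})$$
outside an event of probability $O(e^{-cK})$.

Proposition 3.1 for the standard Gaussian has constants independent of $R$. It shows that, from any starting state with $U,N\le K$, the law of $(\tilde x_0-Rm_i,\tilde v_0)$ is within $e^{CK-cM}$ of $\nu$. Hence the law of $(\tilde x_0-Rm_j,\tilde v_0)$ restricted to $\{i=j\}$ is within $O(e^{-cK})$ of $a_j\nu$ in total variation.

On $\mathcal L_j$, the conditional probability of the half-space in (C.6) agrees up to a factor $1+o(1)$ with its value for the Gaussian target. Indeed, the means and variances differ by $O(e^{-cR^2})$, and the standardized distance to the half-space is polynomial in $R$. The same holds after an $O(e^{-cR^2})$ change of the accumulator. By (C.5), these conditional probabilities are at most $Ce^{-\theta H}$. All errors of probability $O(e^{-cK})$ above therefore contribute negligibly.

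When the coupling succeeds and $i=j$, the event $\mathcal L_j$ lies between $\{N(\tilde v_1)\le K/2\}$ and $\{N(\tilde v_1)\le2K\}$. By Appendix C.2, either restriction gives $(1+o(1))T_n(\rho+s/\rho)$ under $\nu$. Lemma 4.2 now yields (C.6).

*Step 2. The saddle is rarely visited.* We claim that $\mathbb P(x\in Z_{jk})=o(T_{jk})$ for $(j,k)\in\mathcal P_A$.

By (A.2), every $y\in Z_{jk}$ satisfies $|t(y)-t_*|\le CK^2/R^2$, and hence $U(y)\ge H-C$. Suppose that $x'\in Z_{jk}$. By the first bound of (C.2), applied to $(x',v')$, we may assume $N(v')\le K$, so that $|S(x)|=O(K)$. By (a) and Lemma A.3(iii) with $y=x'$, either $\mathcal L_j\cup\mathcal L_k$ occurs or $x\in Z_{jk}$.

For every $\delta>0$, the set $Z_{jk}$ eventually lies in the slab $\{|t-t_*|<\delta/\rho\}$. Subtracting two instances of (C.6) for each of the two centers shows that the first case has probability at most $(C\delta+o(1))T_{jk}$.

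In the second case, $N(v')\le K$ bounds the conditional density of $t(x')$ by $C\sqrt K$. Altogether,
$$\mathbb P(x'\in Z_{jk})\le o(T_{jk})+CK^{5/2}R^{-2}\,\mathbb P(x\in Z_{jk}).$$
The claim follows by stationarity.

*Step 3. Classification of crossings.* Suppose that $x\in\Omega_A$, $x'\notin\Omega_A$, and that (a)–(c) hold. Let $z$ and $(j,k)\in\mathcal P_A$ be given by Lemma A.3(i). By Step 2, we may assume $x\notin Z_{jk}$.

If $U(x)<H_0$, then $Q_x(x')\ge H_0$, so $N(v')\le K$ by (c). Apply Lemma A.3(iii) with $y=z$. The point $x$ is not near $z_{jk}$, because $x\notin Z_{jk}$. It is not near $Rm_k$, because $x\in\Omega_A$. Thus $\mathcal L_j$ occurs. Since $t(x)<t_*=t(z)$, we also have $t(x')\ge t_*$.

If $U(x)\ge H_0$, then (b) places $x$ and $x'$ within $2K$ of $z_{jk}$. Therefore $t(x)\le t_*\le t(x')$, and $|S(x)|>K^2$. By (A.2),
$$S(x)=-bn+O(K)\qquad\text{with } b\ge K^2/2.$$
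Since $N(v)\le K$, every coordinate with $n_i\ne0$ has $S_i(x)=-(1+o(1))bn_i$ and $c/b\le h_i\le C/b$. Given such a state $(x,v)$, the increment $t(x')-t(x)$ is Gaussian with mean at most $-c$ and variance at most $C/K^2$. It is nonnegative with probability at most $e^{-cK^2}$. Since $\mathbb P(U(x)\ge H_0)\le R^Ce^{-\theta H}$, this case is negligible.

*Step 4. Conclusion.* Conversely, let $(j,k)\in\mathcal P_A$, and suppose that $\mathcal L_j$, $t(x')>t_*$ and (a) hold. Since $r_j(x)=1-O(e^{-cR^2})$, inequality (A.1) gives
$$U_k(x')<U_j(x')\le H+K+C.$$
The second inequality in (A.3), applied at $x'$, then gives $|x'-z_{jk}|\le K$. Hence $x'\in\Omega_k$, and the step is a crossing. In particular, under (a) these events are disjoint for different pairs. Combining this with Step 3, we obtain
$$\Phi(A)=\sum_{(j,k)\in\mathcal P_A}\Big(\mathbb P\big(\mathcal L_j,\ t(x')>t_*\big)+o(T_{jk})\Big).$$

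The condition $t(x')>t_*$ is the half-space of (C.6) with $s=\frac12\log(w_j/w_k)$. This gives the flux formula. Its second assertion holds because $|x-Rm_j|\le K^2=\log^6R$ on $\mathcal L_j$. ∎

### C.4 Proof of Theorem 4.5(ii)

Let $\theta\ge1$ and fix $\lambda\in(0,1)$. By Lemma A.3(i), a step that leaves $\Omega_A$ satisfies $\max\{U(x),Q_x(x')\}\ge H_0$. By (C.2) with $b=0$, this has probability at most $R^Ce^{-\lambda H}$. The bound holds in stationarity, and at every time $\ell\ge1$ for the chain started at $(Rm_j,0)$.

For the first step of that chain, the same bound follows directly from Lemma A.1 and (2.2), because $U(Rm_j)\le C$. We sum over $L$ steps. Since $\lambda<1$ is arbitrary and $H$ is of order $R^2$, the assertion follows. ∎
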